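# Gossiping by Age Alone in Fully-Connected Networks: The Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ fully-connected nodes that track a Poisson source by gossiping. With a total gossip rate of order $n$, uniform gossiping gives an average version age of $\Theta(\log n)$, and the ASUMAN scheme gives $O(1)$. A node running ASUMAN uses its own age, a timer, and the signals it senses from other nodes. We ask what the age alone is worth. Every node pushes to uniformly chosen nodes at a rate given by a common function of its current age, and the total rate is constrained on average. Among monotone rules, in which fresher nodes gossip at least as fast as staler ones, we show that the optimal average age is $\Theta((\log n)^{2/3})$. For arbitrary rules we prove the lower bound $\Omega((\log n/\log\log n)^{2/3})$, so the exponent remains $2/3$. More generally, with a budget of $b\ge1/\log n$ transmissions per node per source version, the optimum over monotone rules is $\Theta(1+(b^{-1}\log n)^{2/3})$. Finally, we show that under the average rate constraint, adding a timer restores $O(1)$ age without any sensing.

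## I. Introduction

In a gossip network, nodes forward what they know to randomly chosen peers, so that information spreads without a scheduler [1]. When the information keeps changing, a natural measure of freshness is the *version age*, which counts how many versions a node lags behind the source. Reference [2] considers a source that changes at rate $\lambda_e$ and updates a fully-connected network of $n$ nodes at total rate $\lambda$. It shows that if every node gossips at rate $\lambda$, the average version age is $\Theta(\log n)$. Many variations are surveyed in [3]: [4] obtains $O(1)$ age by file slicing and network coding; more recently, [5] treats fixed gossip rates on general graphs through first passage percolation; and [6] optimizes a transmitter that observes the ages of all the gossiping nodes.

Reference [7] keeps the total gossip rate $n\lambda$ of [2] but moves it from stale nodes to fresh ones. In its scheme, ASUMAN, a change at the source starts a back-off timer at every node, with a duration proportional to the node's age. The freshest nodes announce themselves first and share the whole rate, and the average age becomes $O(1)$. Other topologies are treated in [8]. Reference [9] points out that simultaneous announcements are hard to count, and gives two more schemes, with limiting ages $2\lambda_e/\lambda$ and $(1+e)\lambda_e/\lambda$. The first uses pilot signals. In the second, a node that hears directly from the source takes the whole rate for a timed period.

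The simplest way to favor fresh nodes needs neither signals nor timers: a node of age $j$ gossips at some rate $r(j)$. We call this an *age rule*. Access probabilities that depend only on a node's own age are well studied in random access [10], [11]. For gossip, we are not aware of an age rule that improves on the order $\log n$ of [2], or of a lower bound that excludes $O(1)$. Thus, we ask how much of the gain of ASUMAN can be obtained from age awareness alone.

We find that the answer lies strictly between these two orders. With an average total rate of $n\lambda$, a rule whose rate tapers harmonically achieves age $O((\log n)^{2/3})$. No nonincreasing rule has a smaller order. No age rule at all can improve on it by more than a factor $O((\log\log n)^{2/3})$; we do not know whether this factor can be removed.

The exponent has the following heuristic explanation. The number of holders of a version grows exponentially in the time integral of their gossip rate. The version is cheap to spread until this integral nears $\log n$, and each further unit then costs about $n$ transmissions. The holders should therefore gossip quickly and slow down at the right moment. Stopping according to the age of a rumor is a classical idea when that age is an exact count of rounds [12]. The version age, however, is a noisy clock, since the time taken by $K$ source updates has relative fluctuations of order $1/\sqrt K$. A rule that aims to reach $\log n$ at age $K$ misses by about $(\log n)/\sqrt K$. With a bounded average rate per node, it can afford to cover an error of order $K$. Equating the two gives $K\approx(\log n)^{2/3}$.

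Since the rates depend on the ages, the linear recursion of [2] does not apply, and we follow individual versions instead. Our upper bound uses the classical description of spreading times in a complete graph as sums of exponentials [13]. Our lower bound stretches the timeline of the source by a factor close to one. This way of exhibiting fluctuations is known from other problems; see [14].

## II. System Model

The source generates new versions as a Poisson process of rate $\lambda_e$; we call these events self-updates. It sends its current version to each of the nodes $1,\ldots,n$ as a Poisson process of rate $\lambda/n$. The age of node $i$ is $\Delta_i(t)=N_s(t)-N_i(t)$, where $N_s(t)$ and $N_i(t)$ are the versions at the source and at the node. A node keeps the freshest version it has received.

An *age rule* is a function $r:\{0,1,\ldots\}\to[0,\infty)$, common to all nodes, which may depend on $n$ and the other system parameters. A node of age $j$ sends its version to each other node at rate $r(j)/(n-1)$. The rule is *monotone* if $r$ is nonincreasing.

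The age vector is a non-explosive Markov chain. It is reset to zero whenever the source updates all the nodes between two self-updates, so it has a unique stationary law. Under this law, we write
$$\pi_j=\mathbb P(\Delta_1=j),\qquad F(j)=\mathbb P(\Delta_1\le j),\qquad a=\mathbb E[\Delta_1].$$

We choose the time unit so that $\lambda_e=1$, and put $L=\log n$, where logarithms are natural. For a total gossip budget $B$, we require
$$\sum_{j\ge0}r(j)\pi_j\le b,\qquad b=B/n. \tag{1}$$
The budget of [2], [7] corresponds to $b=\lambda$. Implicit constants depend only on $\lambda$, and $n$ is larger than a threshold that depends only on $\lambda$.

Constraint (1) is an average constraint, whereas ASUMAN meets its budget at every instant. For age rules, the instantaneous constraint leaves nothing to optimize. All the nodes have age $j$ simultaneously with positive probability, so that constraint forces $r(j)\le b$ for every $j$. The transmissions can then be coupled to be a subset of those of uniform gossiping.

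We observe the stationary network from a self-update at time $T_0=0$, which creates version $0$. Version $v$ is created at $T_v$. The intervals $\mathcal I_v=[T_v,T_{v+1})$ have i.i.d. unit exponential lengths $\tau_v$. Let $X_v(t)$ be the number of nodes holding version $v$, and let $Y_v(t)=\sum_{w\ge v}X_w(t)$. We use two basic properties.

- *Stationarity.* The age vector at each $T_v^-$ has the stationary law, since Poisson arrivals see time averages [15].
- *Locality.* The spread of the versions $w\ge v$ is independent of the history before $T_v$. Indeed, nobody holds them at $T_v$, and older versions never overwrite them.

We call version $v$ *seeded* if the source updates some node during $\mathcal I_v$, and we let $\sigma_v$ be the first time it does so. The *schedule* $\mathcal E$ consists of all the times $T_v$ and $\sigma_v$, $v\ge0$. The *exposure* of a seeded version is
$$S_v(t)=\int_{\sigma_v}^t r(N_s(u)-v)\,du,\qquad S_v[J]=S_v(T_{v+J+1}). \tag{2}$$
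Thus, $S_v[J]$ is the exposure collected at ages $0,\ldots,J$. For an unseeded version, we set $S_v=-\infty$. Exposures are functions of the schedule alone.

## III. Gossiping with a Tapered Age Rule

In this section, we construct a monotone rule and bound its average rate and its average age. We first show in Lemma 1 that a version remains rare until its exposure nears $L$.

**Lemma 1** *For every age rule, every seeded version $v$ and every $t\ge\sigma_v$,*
$$\mathbb E[X_v(t)\mid\mathcal E]\le(1+\lambda\tau_v)e^{S_v(t)}.$$

**Proof:** Given $\mathcal E$, the source updates nodes at total rate $\lambda$ during $(\sigma_v,T_{v+1})$. Each transmission adds at most one holder of $v$. Hence, $f(t)=\mathbb E[X_v(t)\mid\mathcal E]$ satisfies
$$f(t)\le1+\lambda\tau_v+\int_{\sigma_v}^t r(N_s(u)-v)f(u)\,du.$$
Gronwall's inequality completes the proof. ∎

Now, we define the rule. For an integer $k\ge4$, let $M=k^2$ and
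$$r(j)=\frac H{d(j)},\qquad d(j)=\min\{M,\max\{k,\,j-M\}\}, \tag{3}$$
where $H$ is chosen so that $\sum_{j=0}^{2M}r(j)=L$. The rate is $H/k$ up to age $M+k$, decays harmonically until age $2M$, and then stays at $H/M$. Since
$$\sum_{j=0}^{2M}\frac1{d(j)}=k+1+\frac1k+\sum_{i=k+1}^M\frac1i\in[k,2k],$$
we have $L/(2k)\le H\le L/k$. Lemma 2 shows that the average rate has the order of the smallest rate, $H/M$.

**Lemma 2** *There is a constant $C_1$ such that, if $H\ge3\log k$, then rule (3) satisfies $\sum_j r(j)\pi_j\le C_1L/k^3$.*

**Proof:** For $0\le j\le2M$, let $z(j)=\sum_{i=j+1}^{2M}1/d(i)$. Then $\sum_{i\le j}r(i)=L-Hz(j)$, and
$$z(j)\ge\sum_{i=d(j)+1}^M\frac1i\ge\log\frac M{2d(j)}.$$
Therefore,
$$r(j)\le\frac{2H}M e^{z(j)}. \tag{4}$$

We evaluate the average rate at time $T_{2M+1}^-$, when age $j$ corresponds to version $v=2M-j$. Let $\Xi=\max_{0\le l\le2M+1}|T_l-l|$. Every sum of consecutive terms among $\tau_0-1,\ldots,\tau_{2M}-1$ is at most $2\Xi$. Since $r$ is nonincreasing and $r(0)=H/k$, summation by parts gives
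$$S_v(T_{2M+1})\le\sum_{i=0}^j r(i)\tau_{v+i}\le L-Hz(j)+\frac{2H\Xi}k. \tag{5}$$

Call an age $j\le2M$ *early* if $z(j)>1+2\Xi/k$. This property depends only on $\mathcal E$. By (5) and Lemma 1, the conditional mean fraction of nodes at a given early age is at most $(1+\lambda\tau_v)e^{-H}$. By (4), every other age has rate at most $(2H/M)e^{1+2\Xi/k}$, and this also holds for ages above $2M$. Thus,
$$\sum_j r(j)\pi_j\le\frac{2eH}M\,\mathbb E\big[e^{2\Xi/k}\big]+\frac Hk(2M+1)(1+\lambda)e^{-H}. \tag{6}$$

For $|\theta|\le1/2$, we have $\mathbb E[e^{\theta(\tau_0-1)}]\le e^{\theta^2}$. Doob's $L^2$ inequality, applied to the two submartingales $e^{\pm(T_l-l)/k}$, then gives
$$\mathbb E\big[e^{2\Xi/k}\big]\le8e^{4(2M+1)/k^2}\le8e^9.$$
As $e^{-H}\le k^{-3}$, the last term of (6) is at most $3(1+\lambda)H/M$. Finally, $H/M\le L/k^3$, completing the proof. ∎

Next, in Lemma 3, we show that the slow tail of the rule quickly makes up any missing exposure.

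**Lemma 3** *If $H\ge1$, then rule (3) has average age $a\le9k^2+1+1/\lambda$.*

**Proof:** At time $T_{j+1}^-$, a node has age above $j$ exactly when its version is below $0$. By stationarity, and because self-updates arrive at unit rate,
$$a=\mathbb E\sum_{j\ge0}\Big(1-\frac{Y_0(T_{j+1}^-)}n\Big)=\mathbb E\int_0^\infty\Big(1-\frac{Y_0(t)}n\Big)dt. \tag{7}$$

Let $w\ge0$ be the first seeded version. Then $Y_0\ge Y_w$, the lengths $\tau_{w+1},\tau_{w+2},\ldots$ are i.i.d. unit exponentials, and $\mathbb E[T_{w+2M+1}]=1/\lambda+2M+1$. The exposure $S=S_w[2M]$ is at least $\sum_{j=1}^{2M}r(j)\tau_{w+j}$. This sum has mean $L-H/k$ and variance at most $2H^2$. Hence,
$$\mathbb E[(L-S)^+]\le H/k+\sqrt2H\le2H. \tag{8}$$

Since the rule is monotone, every node counted by $Y_w$ gossips at rate at least $r(N_s(t)-w)$. Thus, per unit of the exposure $S_w$, the process $Y_w$ moves from $i\ge1$ to $i+1$ with intensity at least $1/\mu_i$, where
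$$\mu_i=\frac{n-1}{i(n-i)}\le\frac1i+\frac1{n-i}. \tag{9}$$
The integrated intensities between successive jumps of a counting process are i.i.d. unit exponentials [16]; call them $\xi_i$. The exposure spent in state $i$ is therefore at most $\mu_i\xi_i$. The sum $\Gamma=\sum_{i<n/2}\mu_i\xi_i$ has mean at most $L+1$ and variance at most $\sum_i4/i^2<9$. Hence, $\mathbb E[(\Gamma-L)^+]\le4$.

After $T_{w+2M+1}$, the exposure grows at the constant rate $H/M$. Separating the states below $n/2$ from the rest, we obtain
$$\int_{T_{w+2M+1}}^\infty\Big(1-\frac{Y_w(t)}n\Big)dt\le\frac MH\Big[(\Gamma-S)^++\sum_{n/2\le i<n}\frac{\xi_i}i\Big].$$
By (8), the bracket has mean at most $4+2H+1$. Substituting in (7) gives
$$a\le\frac1\lambda+2M+1+\frac MH(2H+5)\le9M+1+\frac1\lambda,$$
completing the proof. ∎

Choosing $k$ to fit the budget gives Theorem 1.

**Theorem 1** *For every $b\ge1/\log n$, there is a monotone age rule that satisfies (1) and has*
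$$a=O\bigg(1+\Big(\frac{\log n}b\Big)^{2/3}\bigg).$$
*For $B=n\lambda$, the age is $O((\log n)^{2/3})$, and the rate of a node never exceeds $O((\log n)^{1/3})$.*

**Proof:** Use rule (3) with $k=\max\{4,\lceil(C_1L/b)^{1/3}\rceil\}$. Then $k=O(L^{2/3})$, so $H\ge L/(2k)=\Omega(L^{1/3})$, which exceeds $3\log k$ for large $n$. Lemma 2 gives (1), and Lemma 3 gives the age. The largest rate is $H/k\le L/k^2$, concluding the proof. ∎

## IV. A Lower Bound for Age Rules

In this section, $r$ is an arbitrary age rule that satisfies (1). We bound the median age
$$K=\min\{j:F(j)\ge1/2\}$$
from below. Let $y_j[l]$ be the fraction of nodes with age at most $j$ at time $T_{l+1}^-$, and define
$$Q_J=\sum_{j=0}^J r(j)\max_{0\le l\le2J}y_j[l]. \tag{10}$$
A fresh node can become stale only by passing through every age in between, and it gossips at each of them. Lemma 4 uses this to bound $Q_J$ by the budget.

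**Lemma 4** *For $0\le J\le K$, we have $\mathbb E[Q_J]\le6(J+1)b$.*

**Proof:** The event $\{\Delta_1(T_{j+1}^-)>j\}$ says that node 1 has not yet received any version $v\ge0$. By locality, it is independent of $\{\Delta_1(T_0^-)\le j\}$. If both occur, the age of node 1 moves from $j$ to $j+1$ at one of the times $T_0,\ldots,T_j$. By stationarity,
$$F(j)(1-F(j))\le(j+1)\pi_j.$$
If $F(j)\le3/4$, this gives $F(j)\le4(j+1)\pi_j$. If $j\le K$ and $F(j)>3/4$, then $j=K$ and $\pi_j>1/4$, so the same bound holds.

The fraction of nodes with age at most $j$ decreases only at self-updates, each time by the fraction with age exactly $j$. Its maximum in (10) is at most its final value plus the $2J$ intervening decreases. Thus, for $j\le J$,
$$\mathbb E\Big[\max_{0\le l\le2J}y_j[l]\Big]\le F(j)+2J\pi_j\le6(J+1)\pi_j.$$
Multiplying by $r(j)$, summing and using (1) completes the proof. ∎

For a seeded version, we define the *weighted exposure*
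$$A_v[J]=\int_{\sigma_v}^{T_{v+J+1}}r(N_s(t)-v)\,\frac{Y_v(t)}n\,dt,$$
and we set $A_v[J]=0$ for an unseeded version. Since $Y_v$ is nondecreasing,
$$\text{the contribution of }\mathcal I_{v+j}\text{ to }A_v[J]\text{ is at most }r(j)\,\tau_{v+j}\,y_j[v+j]. \tag{11}$$

Next, we show that exposure in excess of $L$ forces a large weighted exposure. The comparison used in Lemma 3 is not available here, because under a general rule a node may slow down when it receives a fresher version. We use two test functions instead.

**Lemma 5** *For every seeded version $v$ and every $J\ge0$,*
$$\mathbb P\big(S_v[J]\le L+1+2A_v[J]\ \big|\ \mathcal E\big)\ge\frac1{24}.$$

**Proof:** We condition on $\mathcal E$. Write $\rho(t)=r(N_s(t)-v)$ and $X=X_v$, and let $U=n-Y_{v+1}$ be the number of nodes with version at most $v$. At time $\sigma_v$, we have $X=1$ and $U=n$. The pair $(X,U)$ has two kinds of transitions.

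In a *birth*, $X$ increases by one. Births have intensity $gX$, where
$$g=\rho\,\frac{U-X}{n-1}+\lambda\,\frac{n-X}{nX}\,\mathbf 1\{t<T_{v+1}\}.$$
The second term is present only before $T_{v+1}$, when $X\ge1$. In a *removal*, one of the $U$ nodes receives a version above $v$. All targets are chosen uniformly, so the removed node is uniform among these $U$ nodes. Hence, a removal preserves the conditional means of $X/U$ and of $X(X-1)/(U(U-1))$.

Let $\zeta$ be the first time at which $U\le n/2$, or $T_{v+J+1}$ if that is earlier. Before $\zeta$ we have $U-1\ge n/3$, and at $\zeta$ we have $U\ge n/3$. With $s(t)=\int_{\sigma_v}^t g\,du$, define on $[\sigma_v,\zeta]$ the bounded processes
$$Z=ne^{-s}\frac XU,\qquad V=n^2e^{-2s}\frac{X(X-1)}{U(U-1)}+6e^{-s}Z.$$
Removals contribute no drift to either process. For $Z$, births exactly offset the decay of $e^{-s}$, so $Z$ is a martingale starting from $1$. A birth increases $X(X-1)$ by $2X$, so the drift of $V$ is
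$$ge^{-s}Z\Big(\frac{2n}{U-1}-6\Big)\le0.$$
Thus, $V$ is a supermartingale starting from $6$. Moreover,
$$Z^2=n^2e^{-2s}\frac{X(X-1)}{U^2}+\frac nUe^{-s}Z\le V.$$
Hence, $Z(\zeta)$ has mean $1$ and second moment at most $6$. By the Paley–Zygmund inequality, $Z(\zeta)\ge1/2$ with probability at least $1/24$. Since $Z\le ne^{-s}$, this event implies $s(\zeta)\le L+1$.

Finally, $U-X=n-Y_v$, which gives $\rho\le g+\rho Y_v/n$ before $\zeta$. Between $\zeta$ and $T_{v+J+1}$, we have $Y_v\ge n/2$, so $\rho\le2\rho Y_v/n$. Integrating yields $S_v[J]\le s(\zeta)+2A_v[J]$, completing the proof. ∎

Now, we bring in the randomness of the source. Define
$$W_J=\max_{0\le v\le J}S_v[J],\qquad D_J=\max_{0\le v\le J}A_v[J],\qquad h_J=\frac L{20\sqrt{J+1}}.$$
Lemma 6 says that a rule cannot make the exposure reach $L$ without risking an overshoot of order $h_J$.

**Lemma 6** *If $h_J\ge3$ and $0\le x\le h_J/2$, then*
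$$\mathbb P(W_J\ge L-x)^{5/4}\le32\,\mathbb P(D_J\ge h_J/3).$$

**Proof:** We generate the schedule from independent variables $\alpha_v$, $\gamma_v$ and $I_v$. Here, $\alpha_v$ is exponential with rate $1+\lambda$, $\gamma_v$ is exponential with rate $1$, and $I_v$ is Bernoulli with mean $\lambda/(1+\lambda)$. We set $\tau_v=\alpha_v+I_v\gamma_v$. Version $v$ is seeded if $I_v=1$, and then $\sigma_v=T_v+\alpha_v$ and
$$S_v[J]=r(0)\gamma_v+\sum_{j=1}^J r(j)\tau_{v+j}.$$
Thus, $W_J$ is homogeneous of degree one in the $4J+2$ exponentials with indices $0,\ldots,2J$.

Let $\eta=1/(10\sqrt{J+1})$, and divide these exponentials by $1-\eta$. A value $W_J\ge L-x$ then becomes at least $(1+\eta)(L-x)\ge L+h_J$. The likelihood ratio $\Lambda$ of the stretched law with respect to the original law satisfies
$$\mathbb E[\Lambda^5]=\Big(\frac{(1-\eta)^5}{1-5\eta}\Big)^{4J+2}\le e^{25\eta^2(4J+2)}\le e,$$
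where we used $-\log(1-u)\le u+u^2$ for $0\le u\le1/2$. By Hölder's inequality,
$$\mathbb P(W_J\ge L-x)\le\mathbb E\big[\Lambda\,\mathbf 1\{W_J\ge L+h_J\}\big]\le e^{1/5}\,\mathbb P(W_J\ge L+h_J)^{4/5}. \tag{12}$$

On the event $\{W_J\ge L+h_J\}$, we apply Lemma 5 to the first version that attains $W_J$. This is allowed because the event and the version are both determined by $\mathcal E$. With conditional probability at least $1/24$, we get $D_J\ge(h_J-1)/2\ge h_J/3$. Combining this with (12) and $24e^{1/4}<32$ completes the proof. ∎

We combine Lemmas 1, 4 and 6 to obtain the converse in Theorem 2.

**Theorem 2** *Let $b\ge1/\log n$. Every age rule that satisfies (1) has*
$$a=\Omega\bigg(1+\Big(\frac{b^{-1}\log n}{\log(2+b^{-1}\log n)}\Big)^{2/3}\bigg). \tag{13}$$
*If the rule is monotone, then*
$$a=\Omega\bigg(1+\Big(\frac{\log n}b\Big)^{2/3}\bigg). \tag{14}$$

**Proof:** Let $\kappa=K+1$ and $\delta=b\kappa^{3/2}/L$. By the definition of the median, $a\ge K/2$. The age of a node is also at least the number of self-updates since the source last updated any node, so $a\ge1/\lambda$. Thus, $a\ge\kappa/(2+\lambda)$, and it suffices to bound $\kappa$.

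If $\kappa>L^{4/3}$, both claims hold, because $L/b\le L^2$. Hence, we assume $\kappa\le L^{4/3}$. Then $h_J\ge L^{1/3}/20$ for all $J\le K$. For large $n$, Lemma 6 therefore applies to the values $x=O(\log(2\kappa))$ used below.

*Arbitrary rules.* At time $T_{K+1}^-$, the nodes with age at most $K$ are the holders of versions $0,\ldots,K$. Lemma 1 gives
$$\frac12\le F(K)\le\mathbb P(W_K\ge L-x)+\kappa(1+\lambda)e^{-x}.$$
With $x=\log(4(1+\lambda)\kappa)$, we get $\mathbb P(W_K\ge L-x)\ge1/4$. By Lemma 6,
$$\mathbb P(D_K\ge h_K/3)\ge\frac1{200}. \tag{15}$$

On the other hand, (11) gives $D_J\le Q_J\max_{0\le l\le2J}\tau_l$. By a union bound, Markov's inequality and Lemma 4, for $J\le K$ and $\theta>0$,
$$\mathbb P(D_J\ge h_J/3)\le2(J+1)e^{-\theta}+\frac{360\,\theta\,b\,(J+1)^{3/2}}L. \tag{16}$$
Taking $J=K$ and $\theta=\log(800\kappa)$, and comparing with (15), we obtain
$$\delta\log(800\kappa)\ge\frac1{144000}. \tag{17}$$
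If $\kappa\ge2+L/b$, then (13) is immediate. Otherwise, $\log(800\kappa)=O(\log(2+L/b))$, and (17) gives (13).

*Monotone rules.* We must show that $\delta=\Omega(1)$. By (17), we may assume that $\kappa$ exceeds a large constant, and we may also assume $\delta\le1$. Below, $o(1)$ denotes a bound that tends to zero as $\kappa\to\infty$, uniformly in $n$, $b$ and $r$.

We split the ages at $J=\lceil\kappa^{2/3}\rceil-1$. Lemma 6, together with (16) for $\theta=2\log\kappa$, gives
$$\mathbb P(W_J\ge L-3\log\kappa)^{5/4}=O(\kappa^{-1/2}\log\kappa).$$
Let $\mathcal G$ be the event that $S_w[J]<L-3\log\kappa$ for all $0\le w\le K+J$. The sequence $S_w[J]$ is stationary in $w$, and this range is covered by $O(\kappa^{1/3})$ blocks of length $J+1$. Hence,
$$\mathbb P(\mathcal G^c)=O(\kappa^{1/3-2/5}\log\kappa)=o(1). \tag{18}$$

First, we consider the ages up to $J$. On $\mathcal G$, for $0\le v\le K$,
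$$A_v[J]\le\frac Ln\,Y_v(T_{v+J+1})=\frac Ln\sum_{w=v}^{v+J}X_w(T_{v+J+1}).$$
Each version in this sum has $S_w(T_{v+J+1})\le S_w[J]<L-3\log\kappa$. Since $\mathcal G$ is determined by $\mathcal E$, Lemma 1 and a sum over $v$ give
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{0\le v\le K}A_v[J]\Big]\le\kappa(J+1)(1+\lambda)L\kappa^{-3}\le\frac{(1+\lambda)L}\kappa.$$
As $h_K=L/(20\sqrt\kappa)$, Markov's inequality and (18) yield
$$\mathbb P\Big(\max_{0\le v\le K}A_v[J]\ge h_K/9\Big)=o(1). \tag{19}$$

Next, we consider the ages above $J$. We claim that their rates are at most $R=2L/J$. If not, monotonicity gives $r(j)>R$ for all $j\le J$. Then $S_0[J]>L$ whenever version $0$ is seeded and $\tau_1+\cdots+\tau_J\ge J/2$. By Chebyshev's inequality, this has probability at least $\frac\lambda{1+\lambda}(1-4/J)$, which contradicts (18).

For $0\le u\le1/2$, we have $\mathbb E[e^{u(\tau_0-2)}]=e^{-2u}/(1-u)\le1$. We apply this with $u=r(j)/(2R)$. The Chernoff bound shows that each of the inequalities
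$$\sum_{j=i}^K r(j)(\tau_{v+j}-2)\le6R\log\kappa,\qquad 0\le v\le K,\quad J<i\le K, \tag{20}$$
fails with probability at most $\kappa^{-3}$. Thus, all of them hold with probability at least $1-1/\kappa$.

The sequence $\bar y_j=\max_{0\le l\le2K}y_j[l]$ is nondecreasing in $j$ and lies in $[0,1]$. On $J<j\le K$, it is therefore a combination of the indicators $\mathbf 1\{j\ge i\}$, with nonnegative weights of total at most one. Hence, (11) and (20) imply, for all $0\le v\le K$,
$$A_v[K]-A_v[J]\le\sum_{j=J+1}^K r(j)\tau_{v+j}\bar y_j\le2Q_K+6R\log\kappa. \tag{21}$$

For large $\kappa$, the term $6R\log\kappa=O(L\kappa^{-2/3}\log\kappa)$ is at most $h_K/9$. Combining (15), (19), (21) and Lemma 4, we obtain
$$\frac1{200}\le o(1)+\mathbb P(2Q_K\ge h_K/9)\le o(1)+2160\,\delta.$$
Therefore, $\delta=\Omega(1)$. This gives (14), concluding the proof. ∎

## V. Comparison with Other Schemes

In this section, we relate Theorems 1 and 2 to uniform gossiping and to ASUMAN. The comparisons concern orders of growth, and we have not optimized the constants.

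By Theorem 1, an age rule attains the $O(\log n)$ age of [2] with an average total rate of only $O(n/\sqrt{\log n})$. By (13), an age rule of any shape needs $B=\Omega(n\log n)$ to attain the bounded age of [7]. Thus, with $B=n\lambda$, some ingredient beyond the age is necessary.

Theorem 3 shows that under the average constraint, the timer already present in ASUMAN is enough. In the *timed scheme*, after each self-update, the nodes of age exactly $1$ gossip at rate $L$ for one time unit, or until the next self-update if that comes first. All other nodes are silent. Timed bursts also appear in [9], where a single node transmits at rate $n\lambda$. Here, no node exceeds the rate $\log n$.

**Theorem 3** *The timed scheme has average total gossip rate at most $n\lambda$ and average age $O(1)$.*

**Proof:** Nodes of age $0$ are silent, so the mean number of holders of version $v$ at $T_{v+1}$ is at most $\lambda$. At time $t$ into the burst, it is at most $\lambda e^{Lt}$. The mean number of transmissions per burst is therefore at most $\int_0^1\lambda Le^{Lt}dt\le n\lambda$, and bursts start at unit rate.

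With probability $q=\frac\lambda{1+\lambda}e^{-1-\lambda}$, version $v$ is seeded and the source neither changes nor transmits during $(T_{v+1},T_{v+1}+1]$. Given this event, $X_v$ is a pure birth chain during the burst, with holding times $\mu_i\xi_i/L$, where $\mu_i$ is as in (9). The sum $\sum_{i<e^{-8}n}\mu_i\xi_i$ has mean at most $L-6$ and variance below $9$. By Chebyshev's inequality, version $v$ reaches at least $e^{-8}n$ nodes with conditional probability at least $3/4$.

By symmetry, node 1 has version at least $v$ at time $T_{v+2}^-$ with probability at least $p=\frac34e^{-8}q$. Stationarity and locality also hold for this scheme, so these events are independent for $v=0,2,4,\ldots$. Thus, $\mathbb P(\Delta_1\ge2m)\le(1-p)^m$ for all $m\ge0$, and $a\le2/p$, concluding the proof. ∎

Table I collects the results for $B=n\lambda$.

**Table I.** Average age according to what a node uses to set its rate.

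| Node uses | Budget holds | Average age |
|---|---|---|
| Nothing [2] | at all times | $\Theta(\log n)$ |
| Age, best monotone rule | on average | $\Theta((\log n)^{2/3})$ |
| Age, best rule | on average | $\Omega\big((\log n/\log\log n)^{2/3}\big)$ and $O((\log n)^{2/3})$ |
| Age and timer | on average | $O(1)$ |
| Age, timer and sensing [7] | at all times | $O(1)$ |

## VI. Conclusion

We studied fully-connected gossip networks with a Poisson source, in which all nodes set their rates by a common function of their own version age. Under an average total rate of $n\lambda$, the best monotone rule has average age $\Theta((\log n)^{2/3})$, and the best unrestricted rule has average age $(\log n)^{2/3+o(1)}$. The obstacle to bounded age is that a count of source updates measures elapsed time only roughly, and a timer removes this obstacle. It remains open whether a non-monotone rule can gain any unbounded part of the factor $(\log\log n)^{2/3}$ left by our bounds.

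## References

[1] A. Demers et al. Epidemic algorithms for replicated database maintenance. In *ACM PODC*, 1987.

[2] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021. arXiv:2102.02893.

[3] P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

[4] P. Kaswan and S. Ulukus. Timely gossiping with file slicing and network coding. In *IEEE ISIT*, 2022. arXiv:2202.00649.

[5] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710.

[6] I. Hasan and A. Arafa. Optimal sampling and transmission policy for information freshness in gossip networks. arXiv:2611.10952.

[7] P. Mitra and S. Ulukus. ASUMAN: Age sense updating multiple access in networks. In *Allerton Conference*, 2022. arXiv:2207.07094.

[8] P. Mitra and S. Ulukus. Age-aware gossiping in network topologies. arXiv:2304.03249.

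[9] P. Mitra and S. Ulukus. Timely opportunistic gossiping in dense networks. arXiv:2301.00798.

[10] H. Chen, Y. Gu, and S.-C. Liew. Age-of-information dependent random access for massive IoT networks. arXiv:2001.04780.

[11] O. T. Yavascan and E. Uysal. Analysis of slotted ALOHA with an age threshold. arXiv:2007.09197.

[12] R. Karp, C. Schindelhauer, S. Shenker, and B. Vöcking. Randomized rumor spreading. In *IEEE FOCS*, 2000.

[13] S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing*, 8(4):347–361, 1999.

[14] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47(4):2140–2171, 2019.

[15] R. W. Wolff. Poisson arrivals see time averages. *Operations Research*, 30(2):223–231, 1982.

[16] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
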